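# Combinatorial Thompson Sampling Needs Nearly Linear Variance Inflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian Thompson sampling for stochastic combinatorial semi-bandits with $d$ arms, a fixed family of actions of size at most $m$, and linear rewards. Known polynomial worst-case guarantees multiply the posterior variance by a factor $\tau$ roughly proportional to $m$, which costs a factor $\sqrt m$ in regret. We show that this inflation is necessary up to logarithms. For $1\le\tau\le m/\mathrm{polylog}\,m$, there is an instance with independent bounded rewards on which regret grows linearly until time $\exp(m/(\tau\,\mathrm{polylog}\,m))$, and this exponent is tight up to logarithms. Consequently, the best worst-case regret over all $\tau\ge1$ is $\widetilde\Theta(m\sqrt{dT})$, whereas optimistic algorithms attain $\widetilde O(\sqrt{mdT})$. The proof works in the small gap regime, where the play counts follow a stochastic ordinary differential equation and inflation weakens the reward noise that drives it. We construct an action family that makes this equation unstable, so that even weak noise determines the counts and biases the estimates.

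## 1. Introduction

In a combinatorial semi-bandit, a learner repeatedly selects a feasible set of arms, observes the reward of each selected arm, and earns their sum. With $d$ arms, sets of size at most $m$ and $T$ rounds, upper confidence bounds give regret $O(\sqrt{mdT\log T})$ (Kveton et al. 2015). Combinatorial Thompson sampling (CTS) instead draws an independent posterior sample for each arm and selects the best set for those samples.

The available worst-case analyses of CTS inflate the posterior variance. Over the arms of the optimal set, estimation errors of a common sign add up in proportion to $m$, while independent perturbations add up in proportion to $\sqrt m$. Multiplying the variance by $\tau\approx m$ covers the difference, at the price of regret $\widetilde O(m\sqrt{dT})$. We ask whether a smaller $\tau$ would do, and whether any $\tau$ makes CTS minimax optimal.

There is a good reason to expect a smaller $\tau$ to suffice. When rewards are independent, the errors can share a sign only because the number of plays of an arm depends on its own rewards. Inflation suppresses that dependence. In ordinary bandits, it makes the play counts asymptotically deterministic (Halder et al. 2025, Yan and Zhong 2026).

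We approach the question through the description of Thompson sampling due to Fan and Glynn (2021). When gaps are small, the algorithm's own randomization averages out. The counts then solve a stochastic ordinary differential equation (ODE), driven by one Brownian motion per arm, each run on that arm's own clock. Inflation scales the driving noise by $1/\sqrt\tau$. This suggests looking for an action family on which the ODE amplifies small inputs.

Our contributions are as follows.

1. We construct a fixed action family on which the final count of an arm is decided by the sign of its early rewards, for every $\tau\le m/\mathrm{polylog}\,m$. The limiting law of the count and the estimate depends on neither $\tau$ nor the shape of the reward distribution (Proposition 1).
2. On this family, CTS abandons the optimal action until time $\exp(m/(\tau\,\mathrm{polylog}\,m))$ (Theorem 1). An upper bound shows that the exponent is correct up to logarithms (Theorem 2).
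3. The worst-case regret of optimally tuned CTS is $\widetilde\Theta(m\sqrt{dT})$ (Theorem 3). No choice of inflation removes more than logarithmic factors from the loss of $\sqrt m$.

Section 2 gives the model. Section 3 derives the construction and states the lower bound, and Section 4 draws the consequences for tuning. Proofs are in Section 5, and standard inequalities are collected in the Appendix.

### 1.1. Related Work

Wang and Chen (2018) and Perrault et al. (2020) prove logarithmic regret bounds for CTS with additive terms exponential in the action size. Zhang and Combes (2021) show that exponential behavior occurs for linear rewards with uninflated Beta posteriors. Zhang and Combes (2024) remove the exponential term using a Gaussian posterior whose inflation grows linearly in $m$.

Closest to our work, Huang et al. (2026) prove the worst-case bound $\widetilde O(m\sqrt{dT})$ for an inflation proportional to $m\log t$, and show that it is tight for that tuning. They also obtain $\widetilde O(\sqrt{mdT})$ by sharing one Gaussian seed among the arms. These results leave open the smaller inflations, which are the only candidates for an improvement with independent samples.

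Hamidi and Bayati (2020) show that uninflated linear Thompson sampling can have linear regret under a mismatched prior or noise level. We borrow their device of stacking many biased blocks and then offering an alternative action that reveals nothing about them. The new ingredients here are the amplifier, which defeats inflation, and the timer, which lets a fixed action family act in stages.

**Additional Related Work**

Negative bias of adaptively collected means is studied by Nie et al. (2018) and Shin et al. (2019). Wang et al. (2026) quantify how it decreases with exploration for stable index policies. Diffusion limits for Thompson sampling were also obtained by Kuang and Wager (2024). The limit theorems of that paper and of Fan and Glynn (2021) fix the number of arms, so we prove the estimates we need directly in discrete time.

## 2. Model and Preliminaries

**Semi-bandits and Thompson Sampling**

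An instance consists of at most $d$ arms and a family $\mathcal A$ of sets of at most $m\le d$ arms. Arm $e$ has iid rewards with mean $\theta_e\in[-1,1]$ and 1-sub-Gaussian noise, independently across arms. Write $\theta(a)=\sum_{e\in a}\theta_e$. If $A_t\in\mathcal A$ is played in round $t$, the regret is
$$\mathrm{Reg}(T)=\sum_{t\le T}\Big(\max_{a\in\mathcal A}\theta(a)-\theta(A_t)\Big).$$

The *count* $N_e(t)$ is one plus the number of plays of $e$ before round $t$. The estimate $\widehat\theta_e(t)$ is the sum of its observed rewards divided by $N_e(t)$. With inflation $\tau=\kappa^2\ge1$, CTS draws
$$\widetilde\theta_e(t)=\widehat\theta_e(t)+\kappa\,\xi_e(t)/\sqrt{N_e(t)},$$
where the $\xi_e(t)$ are independent standard Gaussians, and plays an action maximizing $\widetilde\theta(a)$. For $\tau=1$, this is posterior sampling with standard Gaussian priors and unit-variance likelihoods.

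The inflation may depend on $(m,d,T)$ but is constant during the run. We write $\mathcal R(\tau)$ for the supremum of $\mathbb E\,\mathrm{Reg}(T)$ over all instances.

**Reward Stacks**

Draw the rewards $X_e(1),X_e(2),\dots$ of each arm in advance, and reveal the next one whenever the arm is played. With $Z_e(j)=\sum_{i<j}(X_e(i)-\theta_e)$, we have
$$\widehat\theta_e-\theta_e=\big(Z_e(N_e)-\theta_e\big)/N_e.\tag{1}$$
The walks $Z_e$ are independent, and all adaptivity is carried by the counts at which they are evaluated.

**Small Gap Regime**

For the lower bound, set
$$\ell=\lceil\log m\rceil,\quad k=\ell^3,\quad g=\lfloor m/\ell^4\rfloor,\quad r=\lfloor m/4\rfloor,\quad n=\lceil\tau m^2\rceil,\quad \varepsilon=\frac1{\kappa\ell^4}.$$

**Assumption 1.** We have $\tau\ge1$ and $6n\le T\le\exp(m/(\tau\ell^9))$. The noise law $\nu$ has mean zero and variance one, and is 1-sub-Gaussian.

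Fair signs and the standard Gaussian are examples of $\nu$. The assumption implies $n\le m^3$ and $\log T\le m\varepsilon^2/\ell$.

Asymptotic notation refers to $m\to\infty$ and is uniform under Assumption 1. The letters $c,C$ denote positive absolute constants. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

## 3. Derivation of the Lower Bound

### 3.1. Stochastic ODE Approximation

This subsection is motivation and is not used in the proofs. Measure time and counts in units of $n$, and take gaps of order $\kappa/\sqrt n$. The representation of Fan and Glynn (2021) suggests that the rescaled counts satisfy
$$U_e(t)=\int_0^t p_e\big(U(s),\,\kappa^{-1}B\circ U(s)\big)\,ds,\tag{2}$$
where $p_e$ is the probability of selecting $e$ and the $B_e$ are independent Brownian motions. The rescaled estimation error is $B_e(U_e)/U_e$.

If the solution responds to its input with bounded gain, each count moves by $O(1/\kappa)$ and each error has mean $O(1/\kappa)$. The total bias $m/\kappa$ then exceeds the sampling noise $\kappa\sqrt m$ only for $\tau\lesssim\sqrt m$. Reaching $\tau\approx m$ requires a gain of order $\kappa$.

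Such a gain can come from the freedom to omit arms. Omitting the negative samples from a block of $k$ zero-mean arms with count $U$ is worth about $k/\sqrt U$, with fluctuations of order $\sqrt k$. Suppose the learner may omit arms from either of two blocks, but not from both. It prefers to omit from the less sampled block, which then falls further behind. The imbalance grows at exponential rate $\sqrt k$, so a polylogarithmic $k$ turns an input of size $1/\kappa$ into an effect of constant size.

The competition must start only after substantial data have been collected, and it must later stop. The same omission value, which decays as $1/\sqrt t$, serves as a timer for both events.

### 3.2. The Instance

There are three kinds of arms.

- **Timers.** Two sets $C_0,C_1$ of $r$ arms each always pay zero.
- **Gadgets.** For $i=1,\dots,g$, a *signal arm* $i$ has reward law $\nu$. Two blocks $K_i^+,K_i^-$ of $k$ arms each always pay zero.
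- **Fees.** Fee arm $j\in\{0,1,2\}$ always pays $-f_j$.

The total is $2r+g(2k+1)+3\le m$ for large $m$. Each gadget has two options.

- *Option $+$* takes the signal arm, all of $K_i^+$, and any subset of $K_i^-$.
- *Option $-$* omits the signal arm and takes all of $K_i^-$ and any subset of $K_i^+$.

The family $\mathcal A$ consists of four types of action.

| Type | Timer arms | Gadget arms | Fee arms |
|---|---|---|---|
| 0 | any subset of $C_0\cup C_1$ | all | 0, 1, 2 |
| 1 | all of $C_0$, any subset of $C_1$ | either option in each gadget | 1, 2 |
| 2 | all | all blocks, no signal arms | 2 |
| 3 | all | all | none |

In a given round, define
$$y_i=\widetilde\theta_i,\qquad Y=\sum_i y_i,\qquad R_j=\sum_{e\in C_j}(\widetilde\theta_e)_-,\qquad W_i^\pm=\sum_{e\in K_i^\pm}(\widetilde\theta_e)_-,$$
$$G=\sum_i\max\{W_i^-,\,W_i^+-y_i\}\ge0.$$
Let $F_j$ be minus the sample of fee arm $j$. Subtract the sum of all timer and block samples from the best sampled value of each type. This leaves
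$$\begin{aligned}V_0&=Y+R_0+R_1-F_0-F_1-F_2,&\qquad V_2&=-F_2,\\ V_1&=Y+G+R_1-F_1-F_2,& V_3&=Y.\end{aligned}\tag{3}$$
Within type 1, gadget $i$ uses option $+$ exactly when $W_i^-+y_i>W_i^+$. Ties have probability zero.

Let $\Gamma_i$ be the mean over $\xi$ of the $i$th term of $G$ when all counts in that gadget equal $n$ and its signal estimate is $Z_i(n)/n$. Put $\Gamma=g\,\mathbb E\Gamma_1$ and $\rho(t)=r\kappa/\sqrt{\pi t}$. The fees are
$$f_0=\rho(n)-\Gamma,\qquad f_1=\rho(2n),\qquad f_2=\frac{g}{20\sqrt n}.\tag{4}$$
Since $\Gamma=O(gk\kappa/\sqrt n)=O(\rho(n)/\ell)$, all fees lie in $(0,1)$. The type 3 action is therefore optimal, and the type 2 action loses $f_2$ per round.

### 3.3. Limit of the Counts and the Regret Bound

The fees make CTS play type 0 until about round $n$ and type 1 until about round $2n$. In the second stage, each gadget locks onto the option favored by its signal at count $n$. A signal arm that looked good receives another $n$ plays, which dilutes its positive error. One that looked bad keeps its negative error.

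**Proposition 1 (Invariance of the Limit).** *Under Assumption 1, as $m\to\infty$,*
$$\Big(N_1(3n)/n,\ \sqrt n\,\widehat\theta_1(3n)\Big)\Rightarrow\big(U,\ B(U)/U\big),\qquad U=1+\mathbb 1\{B(1)>0\},$$
*where arm 1 is a signal arm and $B$ is a standard Brownian motion.*

The limiting error has mean $-1/(2\sqrt{2\pi})$, whatever the inflation. Summed over the gadgets, it makes type 3 look worse than type 2, which never samples a signal arm.

**Theorem 1.** *Under Assumption 1, with probability $1-o(1)$, CTS plays the suboptimal type 2 action in every round from $3n$ to $T$. In particular, for all $m$ above an absolute constant,*
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{cT}{\sqrt\tau\,\ell^4}.$$

**Remark 1.** The instance depends on $m$ and $\tau$ but not on $T$. With fair signs, all rewards lie in $[-1,1]$. By (3), linear optimization over $\mathcal A$ takes $O(m)$ operations. We have not optimized the powers of $\ell$.

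## 4. Consequences for Tuning

### 4.1. A Matching Upper Bound

The next result combines the standard optimism argument (Agrawal and Goyal 2013, Abeille and Lazaric 2017, Kveton et al. 2020) with the independence of the reward stacks.

**Theorem 2.** *For $\tau\ge16$ and $T\ge2$,*
$$\mathcal R(\tau)\le C\,(C\log 2T)^{16m/\tau}\sqrt{\tau\,mdT\log(dT)}.$$

**Remark 2.** Let $d=m$ be large and $16\le\tau\le m/\ell^{11}$. Theorem 1 gives linear regret up to time $\exp(m/(\tau\ell^9))$. Theorem 2 gives regret at most $T^{0.9}$ at $T=\lceil\exp(100m\ell/\tau)\rceil$. The logarithm of the worst-case learning time is thus $m/\tau$, up to powers of $\log m$.

### 4.2. The Optimal Inflation

Large inflation is costly for the familiar reason that it explores too much.

**Proposition 2.** *If $T\ge d/m$, then $\mathcal R(\tau)\ge c\min\{mT,\sqrt{\tau\,mdT}\}$.*

**Theorem 3.** *For all sufficiently large $m$, all $d\ge m$ and all $T\ge m^3d$,*
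$$\frac{c\,m\sqrt{dT}}{\ell^{9/2}\sqrt{\log T}}\ \le\ \inf_{\tau\ge1}\mathcal R(\tau)\ \le\ C\,m\sqrt{dT\log T\log\log T}.$$

**Remark 3.** Our lower bounds concern an inflation that is constant during the run. They do not cover time-varying or randomized schedules, nor correlated perturbations.

## 5. Proofs for Main Results

### 5.1. Proofs for the Lower Bound

Throughout this subsection, $m$ is sufficiently large. Put $\iota=\ell^{-1/4}$ and
$$t_0=\lfloor(1-\varepsilon)n\rfloor,\quad t_1=\lceil(1+\varepsilon)n\rceil,\quad t_2=\lfloor(2-\iota)n\rfloor,\quad t_3=\lceil(2+\iota)n\rceil.$$
A bar denotes conditional expectation given the history before the current round.

For a gadget arm $e$, let $D_e(t)$ indicate that the best type 1 action in round $t$ omits $e$. This is defined whether or not that action is played, and it depends only on the samples in the gadget containing $e$.

Let $\mathcal G$ be the event that the following five conditions hold.

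- **(E1)** For each timer arm $e$ and $t\le3n$, the number of $s<t$ with $\xi_e(s)<0$ is within $3\sqrt{\ell t}$ of $(t-1)/2$.
- **(E2)** For each signal arm $i$ and $j,j'\le3n$, we have $|Z_i(j)-Z_i(j')|\le5\sqrt{\ell|j-j'|}$.
- **(E3)** For each gadget arm $e$ and $t_1\le t\le3n$, we have $\big|\sum_{s=t_1}^t(D_e(s)-\overline D_e(s))\big|\le5\sqrt{\ell n}$.
- **(E4)** In each round up to $T$, we have $|V_j-\overline V_j|\le2(\tau\log T\sum_e1/N_e)^{1/2}$ for every $j$. The same bound holds for $Y+F_2$, with the sum restricted to the signal arms and fee arm 2.
- **(E5)** We have $|\sum_i\Gamma_i-\Gamma|\le\ell\sqrt{g/n}$.

Conditions (E1)–(E3) comprise $O(m^7)$ inequalities. By (A1), each fails with probability at most $2e^{-12\ell}$.

Each $V_j$ is a maximum of linear forms in $\widetilde\theta$ with coefficients in $\{-1,0,1\}$. It is therefore $(\tau\sum_e1/N_e)^{1/2}$-Lipschitz in $\xi$, and (A2) shows that (E4) fails with probability at most $10/T$.

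The $\Gamma_i$ are independent 1-Lipschitz functions of $Z_i(n)/n$, so each has variance at most $1/n$. Chebyshev's inequality shows that (E5) fails with probability at most $\ell^{-2}$. Hence $\mathbb P(\mathcal G)=1-o(1)$.

Call gadget $i$ *decisive* if $Z_i(j)$ has constant sign and $|Z_i(j)|\ge\sqrt{n/\ell}$ for all $|j-n|\le\iota n$. Each gadget is decisive with probability $1-o(1)$. Indeed, $|Z_i(n)|\ge(\ell^{-1/2}+\iota^{1/4})\sqrt n$ with probability $1-o(1)$ by (A4). By (A3), the walk stays within $\iota^{1/4}\sqrt n$ of $Z_i(n)$ on this window with probability $1-O(\sqrt\iota)$.

Set $U_i=1+\mathbb 1\{Z_i(n)>0\}$. The main proof uses the next two lemmas, which are proved after it.

**Lemma 1 (Schedule).** *On $\mathcal G$, rounds $1,\dots,t_0$ have type 0 and rounds $t_1,\dots,t_2$ have type 1. Any round $t\in[t_3,T]$ in which all signal counts are at most $3n$ has type 2 or 3.*

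**Lemma 2 (Final Counts).** *On $\mathcal G$, every decisive gadget satisfies $|N_i(t_3)-U_in|\le C\iota n$.*

**Proof of Theorem 1 and Proposition 1.** Let $\zeta_i=Z_i(U_in)/(U_in)$. These variables are iid with variance $O(1/n)$. Since increments after count $n$ are independent of $U_i$, (A4) gives
$$\mathbb E\zeta_i=\frac{\mathbb E\,Z_i(n)_+}{2n}-\frac{\mathbb E\,Z_i(n)_-}{n}=-\frac{\mathbb E|Z_i(n)|}{4n}=-\frac{1+o(1)}{2\sqrt{2\pi n}}.\tag{5}$$

By (1) and Lemmas 1 and 2, on $\mathcal G$ we have $|\widehat\theta_i(t_3)-\zeta_i|\le\chi_i$, where
$$\chi_i=\max_{u\in\{1,2\}}\ \max_{|j-un|\le C\iota n}\Big|\frac{Z_i(j)}j-\frac{Z_i(un)}{un}\Big|+2\cdot\mathbb 1\{i\text{ not decisive}\}\max_{n/2\le j\le3n}\frac{|Z_i(j)|}j.$$
Inequality (A3) and Cauchy–Schwarz give $\mathbb E\chi_i=o(n^{-1/2})$.

Apply Chebyshev's inequality to $\sum_i\zeta_i$ and Markov's inequality to $\sum_i\chi_i$. Since $1/(2\sqrt{2\pi})>1/10$, with probability $1-o(1)$ the event $\mathcal G$ holds and
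$$\overline Y(t_3)\le-\frac g{10\sqrt n}=-2f_2.\tag{6}$$

Work on this event. Let $t\in[t_3,T]$, and suppose that rounds $t_3,\dots,t-1$ had type 2. The signal counts and estimates are then those of round $t_3$, so Lemma 1 restricts round $t$ to types 2 and 3.

The counts of the signal arms and of fee arm 2 are at least $t_0\ge n/2$, and $\overline F_2\le f_2$. By (E4) and (6),
$$V_3-V_2=Y+F_2\le-f_2+2\sqrt{2\tau(g+1)\log T/n}<0.$$
The last step uses $\tau\log T\le m/\ell^9=o(g)$. So round $t$ also has type 2.

This induction proves the first claim. It covers at least $T/2$ rounds, each losing $f_2\ge c/(\kappa\ell^4)$, which proves the regret bound.

For Proposition 1, the signal counts and estimates at $3n$ equal those at $t_3$ on the same event. Hence the pair in the proposition differs from $(U_1,\sqrt n\,\zeta_1)$ by a term tending to zero in probability. Donsker's theorem and the continuous mapping theorem finish the proof, because the relevant map is continuous at every continuous path with $B(1)\ne0$. ∎

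**Proof of Lemma 1.** We induct on $t$, adding the claim that every round up to $t_2$ has type 0 or 1. Under the induction hypothesis, each non-timer arm has count $t$ when $t\le t_0+1$, and count at least $t_0$ afterward. We first record three estimates.

*Timers.* A timer arm is omitted only if its $\xi_e$ is negative. While the arm is optional, it is omitted exactly in that case. We have $\overline R_j=\kappa\sum_{e\in C_j}(2\pi N_e)^{-1/2}$ and $\sqrt{\ell/n}=o(\varepsilon)$. Thus (E1) gives
$$\overline R_j\le(1+o(\varepsilon))\rho(t),\qquad n/4\le t\le3n,\tag{7}$$
with equality if $C_j$ was optional in every earlier round. Counts never decrease, so the upper bound at $t_3$ holds at all later times.

*Sampling errors and fees.* For $t\le n/4$, condition (E1) implies that every count is at least $t/(144\ell)$. Since $\log T\le m\varepsilon^2/\ell$, condition (E4) gives $|V_j-\overline V_j|=o(\rho(t))$.

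For $t>n/4$, every count is at least $n/10$. Hence $|V_j-\overline V_j|=o(\varepsilon\rho(n))$ and $\overline F_j=f_j(1-O(1/n))$. At all times $0\le\overline F_j\le f_j$.

*Gadgets.* Put $s=\min(t,n)$. Each term of $G$ is at most $W_i^++W_i^-+|y_i|$. When the signal counts are at most $3n$, condition (E2) therefore gives
$$\overline G+|\overline Y|+f_2=O(gk\kappa/\sqrt s)=O(\rho(s)/\ell).\tag{8}$$

We need a finer estimate for $t\in(n/4,t_0]\cup[t_1,t_2]$. Let $u=|t-n|/n\in[\varepsilon,1]$. All gadget counts are at least $n/4$ and lie within $2un$ of $n$. By (E2), each signal estimate differs from $Z_i(n)/n$ by $O(\sqrt{\ell u/n})$. Each term of $G$ is 1-Lipschitz in every sample. Using the same $\xi$ to compare it with the term defining $\Gamma_i$, and then applying (E5), we obtain
$$|\overline G-\Gamma|\le\frac C{\sqrt n}\Big(gk\kappa u+g\sqrt{\ell u}+\ell\sqrt g\Big)=o(u\rho(n)).\tag{9}$$
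To check the last step, divide by $u\rho(n)\asymp u\kappa m/\sqrt n$ and use $u\ge\varepsilon$. The three terms become $O(1/\ell)$, $O(\ell^{-3/2})$ and $O(\ell^5/\sqrt m)$.

We now compare types. From (3),
$$V_0-V_1=R_0-F_0-G,\qquad V_1-V_2=R_1-F_1+G+Y,\qquad V_1-V_3=R_1-F_1+G-F_2.$$

*Case $t\le n/4$.* Counts are at most $t$, so $\overline R_j\ge\rho(t)/\sqrt2$. Also $f_0,f_1\le\rho(n)\le\rho(t)/2$. By (8), all three differences are at least $(1/\sqrt2-1/2-o(1))\rho(t)>0$. The round has type 0.

*Case $n/4<t\le t_2$.* The set $C_1$ has always been optional. By (7) and (8),
$$V_1-\max(V_2,V_3)\ge\rho(t)-\rho(2n)-O(\rho(n)/\ell)\ge(c\iota-C/\ell)\rho(n)>0.$$
So the round has type 0 or 1. For $t\le t_0$ or $t\ge t_1$, equations (4), (7) and (9) give
$$V_0-V_1\le\rho(t)-\rho(n)+o(u\rho(n)),$$
with equality when $t\le t_0$. Since $|\rho(t)-\rho(n)|\ge u\rho(n)/4$, the round has type 0 for $t\le t_0$ and type 1 for $t\ge t_1$.

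*Case $t\ge t_3$.* By (7) and (8),
$$V_1-V_2\le\rho(t_3)-\rho(2n)+O(\rho(n)/\ell)<0,$$
$$V_0-V_1\le\rho(t_3)-\rho(n)+O(\rho(n)/\ell)<0.$$
The round has type 2 or 3. ∎

The proof of Lemma 2 rests on the following one-round estimate, which is the instability described in Section 3.1.

**Lemma 3 (Amplifier).** *Consider gadget $i$ in a round where all its counts lie in $[n/2,3n]$. Put*
$$x=\frac1n\Big(\min_{e\in K_i^+}N_e-\max_{e\in K_i^-}N_e\Big),\qquad\mu=\frac{\sqrt n\,\widehat\theta_i}\kappa.$$
*Suppose that either*

- *(a) $\mu\ge1/(2\kappa\sqrt\ell)$ and $x\ge-4\varepsilon$, or*
- *(b) $|\mu|\le\ell$ and $x\ge1/\ell$.*

*Then, for an absolute constant $c_0>0$ and all $e\in K_i^+$, $e'\in K_i^-$,*
$$\overline D_{e'}-\overline D_e\ge c_0\min\{1,\sqrt k\,(x_++\varepsilon)\}.\tag{10}$$
*Under (b), option $-$ has conditional probability $O(1/\ell)$.*

**Proof of Lemma 3.** Measure samples in units of $\kappa/\sqrt n$. Set
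$$\alpha=\Big(n\big/\min_{K_i^+}N_e\Big)^{1/2},\qquad\beta=\Big(n\big/\max_{K_i^-}N_e\Big)^{1/2},\qquad v=(n/N_i)^{1/2}.$$
These numbers lie in $[1/\sqrt3,\sqrt2]$. Moreover, $\beta-\alpha$ has the sign of $x$, and $|\beta-\alpha|\asymp|x|$.

Let $W=\sum_{j\le k}(\xi_j)_-$ and $W'=\sum_{j\le k}(\xi'_j)_-$, where all $\xi_j,\xi'_j$ and $\xi$ are independent standard Gaussians. Lowering the counts in $K_i^+$ to their minimum increases $W_i^+$. Raising the counts in $K_i^-$ to their maximum decreases $W_i^-$. Therefore
$$\begin{aligned}\overline D_{e'}&\ge q:=\mathbb P(\xi'_1<0,\ \beta W'+\mu+v\xi>\alpha W),\\ \overline D_e&\le q':=\mathbb P(\xi_1<0,\ \beta W'+\mu+v\xi<\alpha W).\end{aligned}$$

*Case (b).* The variable $\beta W'-\alpha W+\mu+v\xi$ has mean at least $ckx-\ell\ge c'\ell^2$ and variance $O(\ell^3)$. It is negative with probability $O(1/\ell)$. By the same monotonicity, this bounds the probability of option $-$. It also gives $q-q'\ge1/2-O(1/\ell)$.

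*Case (a) with $x\ge0$.* Put $s=(\alpha+\beta)/2$ and $\delta=(\beta-\alpha)/2\ge0$. Exchange the two Gaussian families in $q$, and replace $\xi$ by $-\xi$ in $q'$. This gives the identity
$$q-q'=\mathbb P\big(\xi_1<0,\ |s(W-W')+v\xi|<\mu+\delta(W+W')\big).\tag{11}$$

Let $\lambda=\mu+\delta k/2$ and $h=\max(1,\lambda/10)$. Let $W_0,W_0'$ be $W,W'$ with their first terms removed. By Chebyshev's inequality, each lies within $\sqrt k$ of its mean $(k-1)/\sqrt{2\pi}$ with probability at least $1/2$.

Split this interval into at most $1+2\sqrt k/h$ cells of length at most $h$. By Cauchy–Schwarz, $W_0$ and $W_0'$ fall in a common cell with probability at least $c\min(1,h/\sqrt k)$. Require also that $-1<\xi_1<0$ and $\xi'_1>0$, which costs a constant factor.

On the resulting event, $W+W'\ge k/2$ and $|s(W-W')|\le3h$. The independent variable $\xi$ then satisfies $|s(W-W')+v\xi|<\lambda$ with probability at least $c\min(1,\lambda)$. Hence
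$$q-q'\ge c\min\{1,\lambda/\sqrt k\}.\tag{12}$$
Since $\mu\ge k\varepsilon$ and $\delta\ge cx$, inequality (10) follows.

*Case (a) with $x<0$.* Replacing $\alpha$ by $\beta$ changes each of $q,q'$ by at most $C\sqrt k\,|x|$, by (A5). Applying (12) with $\delta=0$ yields
$$q-q'\ge\frac c{2\kappa\sqrt{\ell k}}-4C\sqrt k\,\varepsilon.$$
Now $\sqrt k\,\varepsilon=1/(\kappa\ell\sqrt k)$ is smaller than the first term by a factor of order $\sqrt\ell$. This proves (10). ∎

**Proof of Lemma 2.** Suppose first that $Z_i(n)>0$. By Lemma 1, all counts in the gadget lie in $[t_0,t_1]$ at round $t_1$, so $x(t_1)\ge-3\varepsilon$. During rounds $t_1,\dots,t_2$, the actual omissions are the $D_e(t)$. Define
$$I(t)=\frac{c_0}n\sum_{s=t_1}^{t-1}\min\{1,\sqrt k\,(x(s)_++\varepsilon)\}.$$

Suppose Lemma 3 applies in rounds $t_1,\dots,t-1$, where $t\le t_2$. Sum (10) for each pair $(e,e')$ and use (E3). Since $10\sqrt{\ell n}\le\varepsilon n$, we get
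$$x(t)\ge I(t)-4\varepsilon.\tag{13}$$

Let $t'=\lfloor(1+\iota)n\rfloor$. For $t\le t'$, the signal count is within $\iota n$ of $n$, so decisiveness gives $\mu\ge1/(2\kappa\sqrt\ell)$. Because $I\ge0$, induction shows that condition (a) and (13) hold through round $t'$.

Inequality (13) implies $x_++\varepsilon\ge(I+\varepsilon)/5$. Thus
$$I(t+1)-I(t)\ge\frac{c_0}{5n}\min\{1,\sqrt k\,(I(t)+\varepsilon)\}.$$
It follows that $I+\varepsilon$ reaches $1/\sqrt k$ within $O(n\log(1/\varepsilon)/\sqrt k)=O(n/\sqrt\ell)$ rounds. After $O(n/\ell)$ further rounds, $I\ge2/\ell$. Both durations are $o(\iota n)$, so $I(t')\ge2/\ell$.

For $t'\le t\le t_2$, condition (E2) gives $|\mu|\le\ell$. Since $I$ is nondecreasing, induction with (13) shows that $x\ge1/\ell$ and that condition (b) holds throughout.

By Lemma 3 and (E3) for the signal arm, option $-$ is used only $O(n/\ell)$ times in this interval. Only $O(\iota n)$ rounds between $t_0$ and $t_3$ lie outside it. Hence $N_i(t_3)=2n+O(\iota n)$.

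If $Z_i(n)<0$, exchange the two blocks and the two options, and replace $y_i$ by $-y_i$. The selection rule is unchanged by this operation. The same argument shows that option $+$ is used only $O(n/\ell)$ times in $[t',t_2]$, so $N_i(t_3)=n+O(\iota n)$. ∎

### 5.2. Proofs for the Tuning Results

**Proof of Theorem 2.** Let $a^*$ be optimal and write $\Delta(a)=\theta(a^*)-\theta(a)$. Define $M_e=\max_{j\le T}|Z_e(j)|/\sqrt j$. Applying (A1) on dyadic blocks gives
$$\mathbb P(M_e>x)\le2\log_2(2T)\,e^{-x^2/4}.\tag{14}$$
Hence $\mathbb E\exp((1+M_e)^2/16)\le C\log2T$. By (1), we also have $|\widehat\theta_e-\theta_e|\le(1+M_e)/\sqrt{N_e}$.

Let $p_t$ be the conditional probability that $\widetilde\theta(a^*)\ge\theta(a^*)$ in round $t$. A standard Gaussian exceeds $x\ge0$ with probability at least $ce^{-x^2}$. Together with Cauchy–Schwarz, this gives
$$\frac1{p_t}\le\Xi:=C\exp\Big(\frac1\tau\sum_{e\in a^*}(1+M_e)^2\Big).$$
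Independence of the stacks and Jensen's inequality yield $\mathbb E\,\Xi\le C(C\log2T)^{16m/\tau}$.

Put $b=C\sqrt{\tau\log(dT)}$ and $w_t(a)=b\sum_{e\in a}N_e(t)^{-1/2}$. Consider two events in round $t$:

- $|\widehat\theta_e-\theta_e|\le b/(2\sqrt{N_e})$ for all $e$;
- $|\widetilde\theta_e-\widehat\theta_e|\le b/(2\sqrt{N_e})$ for all $e$.

The first is determined by the history and fails with probability at most $T^{-2}$, by (14). The second fails with conditional probability at most $T^{-2}$.

Let $a_t^\circ$ minimize $w_t$ among actions satisfying $\Delta(a)\le w_t(a)$. This set contains $a^*$. When both events hold, $|\widetilde\theta(a)-\theta(a)|\le w_t(a)$ for every $a$, so
$$\Delta(A_t)\le2w_t(a_t^\circ)+w_t(A_t).$$
If in addition $\widetilde\theta(a^*)\ge\theta(a^*)$, then $\Delta(A_t)\le w_t(A_t)$, and therefore $w_t(A_t)\ge w_t(a_t^\circ)$. Thus, on the first event and when $p_t\ge2T^{-2}$, we have $w_t(a_t^\circ)\le2\,\overline{w_t(A_t)}/p_t$.

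In all remaining cases, use $\Delta\le2m$. Markov's inequality gives $\mathbb P(p_t<2T^{-2})\le2T^{-2}\mathbb E\,\Xi$. Therefore
$$\mathbb E\,\mathrm{Reg}(T)\le5\,\mathbb E\sum_{t\le T}\frac{w_t(A_t)}{p_t}+\frac{Cm}T\,\mathbb E\,\Xi.$$
On every path, $\sum_tw_t(A_t)\le2b\sqrt{mdT}$. Using $1/p_t\le\Xi$ completes the proof. ∎

**Proof of Proposition 2.** Allow every set of at most $m$ of the $d$ arms. Let each arm pay $-\Delta$ deterministically, where $\Delta=\min\{1,\sqrt{\tau d/(mT)}\}$. The empty action is optimal.

The counts sum to at most $2mT$, so in every round at least $d/2$ arms have count at most $4mT/d$. Each of them has a positive sample with probability at least $\Phi(-2)$, where $\Phi$ is the standard Gaussian distribution function.

Restricting attention to $\lceil m/2\rceil$ of these arms gives $\mathbb E|A_t|\ge m\Phi(-2)/2$. The expected regret is thus at least $cmT\Delta$. ∎

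**Proof of Theorem 3.** For the upper bound, apply Theorem 2 with $\tau=16m\log(C\log2T)$.

For the lower bound, suppose first that $\tau\le m/(\ell^9\log T)$. Then Assumption 1 holds. Theorem 1 and $T\ge m^3d$ give
$$\mathcal R(\tau)\ge\frac{cT}{\sqrt m\,\ell^4}\ge\frac{c\,m\sqrt{dT}}{\ell^4}.$$
For larger $\tau$, Proposition 2 gives the stated bound. ∎

## Appendix. Technical Inequalities

The following facts are classical. For (A1) and (A2), see Boucheron et al. (2013).

**(A1) Maximal Azuma–Hoeffding inequality.** If a martingale starts at zero and has $j$ conditionally $\sigma$-sub-Gaussian increments, its maximum absolute value exceeds $x$ with probability at most $2e^{-x^2/(2j\sigma^2)}$. Centered indicators have $\sigma=1/2$.

**(A2) Gaussian concentration.** An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $x$ with probability at most $2e^{-x^2/(2L^2)}$.

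**(A3) Doob's inequality.** A square-integrable martingale satisfies $\mathbb E\max_{s\le j}M_s^2\le4\,\mathbb EM_j^2$.

**(A4) Berry–Esseen theorem.** A normalized sum of $j$ iid variables with law $\nu$ is within Kolmogorov distance $C/\sqrt j$ of a standard Gaussian. Its second moment is one, so its mean absolute value tends to $\sqrt{2/\pi}$ uniformly in $\nu$.

**(A5) Change of scale.** For $\alpha,\beta\in[1/2,2]$, the laws $N(0,\alpha^2I_k)$ and $N(0,\beta^2I_k)$ are within total variation distance $C\sqrt k\,|\alpha-\beta|$. This follows from Pinsker's inequality.
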